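\documentclass[11pt,onecolumn]{article}
\usepackage[margin=1in,nohead]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage{algorithm}
\usepackage[noend]{algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{observation}{Observation}
\newtheorem{definition}{Definition}
\newtheorem{claim}{Claim}

\title{\Large Graph connectivity at the golden-ratio rate\\ using descending label propagation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Burkhardt observed that his label propagation algorithm moves labels along a sequentially labeled path at the rate of the Fibonacci numbers. We ask whether the golden ratio $\phi$ is a feature of that one example or the true speed of label propagation. We work in a synchronous model where a vertex can write only to vertices whose names it has learned and each message carries one label. We count steps and total messages, and do not limit the memory, computation or traffic of a single vertex. An algorithm is \emph{descending} if no vertex sends a label greater than its own name.

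We show that the sequentially labeled path is exactly the worst case for descending algorithms. With unlimited messages, $k$ steps suffice for all graphs of diameter $D$ if and only if $D$ is at most the $k$th term of $2,3,5,8,\ldots$. Our main result is that the same rate can be had with linear communication. On a graph with $n$ vertices and $m$ edges, a randomized descending algorithm finds the components in $\log_\phi D+O(\log\log n)$ steps, and with high probability sends $O(m)$ messages in each step. A deterministic one takes $\log_\phi D+O(\sqrt{\log n}\log\log n)$ steps. Without the descending restriction both bounds hold with $\log_2D$ as the leading term, which is again optimal. Finally, the rate $\phi$ cannot be attained if a relayed label must also be no greater than its receiver, as in Burkhardt's principal algorithm.
\end{abstract}

\section{Introduction}
Let $G=(V,E)$ be a simple, undirected graph on the vertices $1,\ldots,n$, with $m$ edges and no isolated vertex. Let $D$ be the largest diameter of a component. The goal is for every vertex to learn the least vertex of its component. We want the number of steps this takes, including the leading constant.

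Burkhardt~\cite{burkhardt} proposed an algorithm with two operations. A vertex $v$ holding an edge $(v,u)$ either passes its least known label to $u$, which is \emph{label propagation}, or passes its own name, which is \emph{symmetrization}. He showed that on the path $1,2,\ldots,n$ the gap between a vertex and its label runs through the Fibonacci numbers. That path therefore takes about $\log_\phi n$ steps, where $\phi=(1+\sqrt5)/2$, whereas repeated doubling would take $\log_2 n$.

The reason for the difference is that neither operation sends a label greater than the sender. We call any algorithm with this property \emph{descending}. It is easy to show that no descending algorithm beats the Fibonacci rate on that path. But the path is a very regular input, and the best rate on other inputs could well be lower. This leads to our question.

\begin{itemize}
\item Can descending label propagation reach the rate $\phi$ on every graph, for every order of the vertices, using $O(m)$ messages in each step?
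\end{itemize}

There are two obstacles. When the names along a path rise and fall, a small vertex is forbidden to introduce its larger neighbors to one another. Also, the usual way to keep communication linear is to alternate doubling with contraction. Even one extra step for every few doublings would change the rate.

We answer the question affirmatively, up to an additive term. For the first obstacle we follow the minima of blocks of a path, with block sizes in Fibonacci proportion. For the second we run all contractions in a pipeline. An edge that reaches a contracted graph at time $\tau$ is treated as if it had length $\phi^\tau$. A delay of constantly many steps is then a constant stretch of distances, and it is paid only once for each contraction.

\section{Our contribution}
All results are for the model of Section~\ref{sec:model}. Write $\lg$ for $\log_2$, and put $f_{-1}=f_0=1$ and $f_k=f_{k-1}+f_{k-2}$. By induction $\phi^k\le f_k\le\phi^{k+1}$.

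With unlimited messages, the optimal worst-case number of descending steps is exactly the least $k\ge0$ with $f_k\ge D$ (Theorem~\ref{thm:exact}). With $O(m)$ messages per step we come within an additive $O(\log\log n)$ of this using randomization (Theorem~\ref{thm:rand}), and within $O(\sqrt{\log n}\log\log n)$ deterministically (Theorem~\ref{thm:det}). The first bound is optimal to a factor $1+o(1)$ whenever $D$ grows faster than every power of $\log n$. The second gives the optimal worst case in terms of $n$, namely $(1+o(1))\log_\phi n$. Neither algorithm needs to know $D$.

If the descending restriction is dropped, the same algorithms match the distance-doubling lower bound of $\lg D$~\cite{lt} up to the same additive terms. If it is tightened so that a relayed label may not exceed its receiver either, then some paths need $1.019\log_\phi D$ steps (Proposition~\ref{prop:strict}). Thus the sequential order is not the worst order of a path for Burkhardt's principal algorithm. Table~\ref{tab} compares the upper bounds with earlier ones.

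\begin{table}[t]
\centering\small
\caption{\label{tab}Connectivity with $O(m)$ communication or work per step. The rows use different models, which are compared in Section~\ref{sec:related}.}
\begin{tabular}{l|lll}
\toprule
Model & Steps & Class & Reference\\
\midrule
Messages, constant memory & $O(\log n)$ & deterministic & \cite{lt}\\
MPC & $O(\log D+\log\log_{m/n}n)$ & randomized & \cite{bdelm}\\
CRCW PRAM & $O(\log D+\log\log_{m/n}n)$ & randomized & \cite{ltz}\\
MPC & $O(\log D+\log\log_{m/n}n)$ & deterministic & \cite{cc}\\
\midrule
Messages, descending & $\log_\phi D+O(\log\log n)$ & randomized & This paper\\
Messages, descending & $\log_\phi D+O(\sqrt{\log n}\log\log n)$ & deterministic & This paper\\
Messages & $\lg D+O(\log\log n)$ & randomized & This paper\\
Messages & $\lg D+O(\sqrt{\log n}\log\log n)$ & deterministic & This paper\\
\bottomrule
\end{tabular}
\end{table}

Section~\ref{sec:core} treats unlimited messages. Section~\ref{sec:dup} builds the pipeline, and Section~\ref{sec:ends} shows how it starts and stops. Sections~\ref{sec:rand} and~\ref{sec:det} complete the two algorithms. The lower bounds are proved in the appendix.

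\section{\label{sec:model}Computational model}
Each vertex is a processor and is given $n$. At time $0$ a vertex \emph{knows} itself and its neighbors. In step $t+1$ a vertex $v$ may send messages to vertices that it knows at time $t$. A message from $v$ to $u$ carries one \emph{label} $w$, which $v$ must know, and a \emph{tag}. At time $t+1$ the receiver knows both $v$ and $w$. Tags never make a vertex known. Our algorithms use tags of $O(\log\log n)$ bits, which are too short to hold a name, while our lower bounds allow any tags. When we do not mention the label of a message, it is the sender's own name.

We count steps, and the total number of messages in a step. Local computation and memory are free, and a single vertex may send or receive many messages. Let $l(v)$ be the least vertex that $v$ knows. An algorithm has \emph{converged} when every $l(v)$ is the minimum of the component of $v$. High probability means probability $1-n^{-\omega(1)}$.

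\begin{definition}
An algorithm is \emph{descending} if every label $w$ sent from $v$ to $u$ satisfies $w\le v$. It is \emph{strict} if every such label satisfies $w=v$ or $w\le\min(u,v)$.
\end{definition}

\begin{observation}
The principal algorithm of~\cite{burkhardt} is strict.
\end{observation}
\begin{proof}
Store each edge $(v,u)$ at $v$, and let $L[v]\le v$ be the label that algorithm keeps for $v$. The edge sends $v$ or $L[v]$ to $u$, so it suffices that $L[v]\le u$ for every edge $(v,u)$. This holds initially. Label propagation creates $(u,L[v])$ and lowers $L[u]$ to at most $L[v]$. Symmetrization creates $(u,v)$ only when $u=L[v]\le v$. Both preserve the inequality.
\end{proof}

\section{\label{sec:related}Related work}
Our starting point is the Fibonacci lemma of Burkhardt~\cite{burkhardt}. We do not address his conjecture on the convergence of his own algorithm. His algorithm keeps exactly $2m$ edges and is much simpler than our linear-communication algorithms.

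Liu and Tarjan~\cite{lt} study minimum labeling in a message model with the same addressing rule, but with a process for each edge and constant memory per process. They give the distance-doubling lower bound, and deterministic algorithms taking $O(\log n)$ steps and $O(D)$ steps. They also note that $O(\log D)$ steps are easy if communication is unlimited. The addressing rule goes back to resource discovery~\cite{hll}, for which there are a deterministic $O(\log n)$ bound~\cite{kpv} and a randomized $O(\log D\log\log n)$ bound~\cite{hm}, both using long messages. Under this rule, with $O(m)$ short messages per step, the best earlier deterministic bound that we know is $O(\min\{D,\log n\})$.

In the MPC model, Andoni et al.~\cite{assww} introduced the doubly exponential growth of vertex budgets that we use. Behnezhad et al.~\cite{bdelm} interleaved contraction with doubling to get $O(\log D+\log\log_{m/n}n)$ rounds, after first shrinking the graph by a polylogarithmic factor, as we also do. Liu, Tarjan and Zhong~\cite{ltz} obtained that bound on a PRAM. Coy and Czumaj~\cite{cc} derandomized it by having all machines agree on hash functions, which our addressing rule does not provide for. The MPC model limits the load on each machine and ours does not, so our theorems are not MPC bounds. All these algorithms lose an unspecified constant factor on $\log D$. We know of no earlier algorithm for general graphs that attains the optimal leading constant with linear communication.

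The closest technique is the subemulator of Andoni, Stein and Zhong~\cite{asz}. They map both original edges and edges to near vertices onto leaders, and bound the stretch by cutting a shortest path greedily. Lemma~\ref{lem:level} adapts that argument. Here the lengths are exponentials of arrival times, which lets all levels be built at once.

The three-block split of Lemma~\ref{lem:blocks} is the one used in Fibonacci search~\cite{kiefer}. The padding in Lemma~\ref{lem:late} is in the spirit of Gilbert and Moore's alphabetic codes~\cite{gm}. The golden ratio also governs one-way gossip in a complete graph~\cite{em}, where the restriction is instead one partner per step. For determinism we use standard coloring algorithms~\cite{cv,gps,linial}, ruling sets~\cite{aglp}, and the simulation of local algorithms by gathering neighborhoods~\cite{lw}.

\section{\label{sec:core}Principal algorithm}
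We first ignore the number of messages. In Algorithm~\ref{alg:flood} each vertex $v$ keeps a list $A(v)$, without repetitions, which always contains $v$. Sending $w<v$ is label propagation and sending $w=v$ is symmetrization.

\begin{algorithm}[h]
\caption{\label{alg:flood}}
\begin{algorithmic}[1]
\Statex Initialize $A(v)$ with $v$ and its neighbors
\For{each step}
  \ForAll{$v\in V$ and $u,w\in A(v)$ with $u\ne v$ and $w\le v$}
    \State $v$ sends $w$ to $u$, and $u$ adds $w$ to $A(u)$ \Comment Flooding
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

A \emph{lazy walk} is a sequence of vertices in which consecutive entries are equal or adjacent. A \emph{block} is a set of consecutive entries. A \emph{pair of order $k$} is $(X,X')$, where $X$ is a block of $f_{k-1}$ entries and $X'$ is a block of $f_k$ entries immediately before or after it.

\begin{lemma}\label{lem:blocks}
If $(X,X')$ is a pair of order $k\ge0$, then $\min X'\in A(\min X)$ at time $k$.
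\end{lemma}
\begin{proof}
For $k=0$ the blocks are two consecutive entries. For $k\ge1$ split $X'$ into blocks $Y$ and $Z$, with $Y$ next to $X$:
\[
\underbrace{\boxed{\qquad X\qquad}}_{f_{k-1}}\;
\underbrace{\boxed{\quad Y\quad}}_{f_{k-2}}\;
\underbrace{\boxed{\qquad Z\qquad}}_{f_{k-1}}.
\]
Let $x,y,z$ be the three minima. Both $(Y,X)$ and $(Y,Z)$ are pairs of order $k-1$, so $x,z\in A(y)$ at time $k-1$. The vertex $\min X'=\min(y,z)$ is in $A(y)$ and is at most $y$. Hence either $x=y$, or $y$ sends this vertex to $x$ in step $k$.
\end{proof}

The matching lower bound is proved in Appendix~\ref{app:seq}.

\begin{proposition}\label{prop:seq}
On the path $1,2,\ldots,D+1$, an algorithm that has converged at time $k$ has $2^k\ge D$. If it is descending, then $f_k\ge D$.
\end{proposition}

\begin{theorem}\label{thm:exact}
With unlimited messages, there is a descending algorithm that converges in $k$ steps on all graphs whose components have diameter at most $D$ if and only if $D\le f_k$.
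\end{theorem}
\begin{proof}
Proposition~\ref{prop:seq} gives one direction. For the other, let $v_0,\ldots,v_s$ be a path from a vertex to its component minimum, with $1\le s\le f_k$. Let $X$ be $f_{k-1}$ copies of $v_0$. Let $X'$ be $v_1,\ldots,v_s$ followed by $f_k-s$ copies of $v_s$. Now apply Lemma~\ref{lem:blocks}.
\end{proof}

When $x<z<y$, the proof of Lemma~\ref{lem:blocks} sends $x$ a label that cannot lower $l(x)$. Such a message only gives $x$ an address for later use, and strict algorithms never send one. Appendix~\ref{app:fold} shows that these messages are needed.

\begin{proposition}\label{prop:strict}
For every $j\ge1$ there is a labeled path with $D=70^j$ edges on which every strict algorithm takes at least $9j>1.019\log_\phi D$ steps to converge.
\end{proposition}

\section{\label{sec:dup}Label duplication}
Algorithm~\ref{alg:flood} copies every label to many vertices. We control this by capping the lists and contracting the graph wherever a list fills. From now on $\lambda\in\{\phi,2\}$. For $\lambda=\phi$ we flood as in Algorithm~\ref{alg:flood}. For $\lambda=2$ we omit the condition $w\le v$ from flooding. All other messages are descending in both cases.

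There are levels $0,\ldots,L$, all running at once and distinguished by tags. Level $i$ has a graph $H_i$ on a set $V_i\subseteq V$. An edge $e$ of $H_i$ \emph{arrives} at the time $\tau(e)$ when its two ends are first told of it. We give it \emph{length} $\lambda^{\tau(e)}$, for the analysis only. The graph $H_0$ comes from an initial contraction described in Section~\ref{sec:ends}. We then reset the clock, so all its edges arrive at time $0$.

Each $v\in V_i$ has a list $A_i(v)$, initially $\{v\}$. For $i<L$ the vertex is \emph{full} once its list holds $b_i$ other vertices, where $b_i$ is a parameter. At level $L$ no vertex is ever full. As long as it is not full, $v$ immediately adds to its list each flooded label and the other end of each arriving edge, taking simultaneous ones in any order. A full vertex stops flooding but keeps its other duties.

Let $Q_i(t)$ be the undirected graph formed by the edges $\{v,u\}$ with $u\in A_i(v)\setminus\{v\}$ at time $t$. A vertex notifies each new member of its list, so both ends know these edges by time $t+1$. Notifications do not change lists. Distances in $Q_i(t)$ count edges.

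\begin{definition}
A vertex is \emph{ready} at time $t$ if it is within distance $3$ in $Q_i(t)$ of a vertex that is full at time $t$. A \emph{selection with delay $h\ge1$} is a descending procedure that runs on $Q_i(t)$ during steps $t+1,\ldots,t+h$ and makes an \emph{offer} to every ready vertex, and possibly to others. An offer to $x$ tells it a vertex $p\le x$ of its component in $Q_i(t)$.
\end{definition}

A vertex takes its first offer as its permanent \emph{parent} $p_i(x)$, and we set $V_{i+1}$ to be the set of these parents. We do not require that a parent be its own parent.

Each edge $\{u,v\}$ of $H_i$ or of some $Q_i(t)$, with $u<v$, is \emph{forwarded} once, as follows. When $u$ has the edge and a parent, it sends $p_i(u)$ to $v$. When $v$ has that message and a parent, it sends each parent's name to the other parent, unless they are equal. Then $\{p_i(u),p_i(v)\}$ arrives in $H_{i+1}$. These messages are descending because $p_i(u)\le u<v$ and $p_i(v)\le v$.

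\begin{algorithm}[h]
\caption{\label{alg:pipe}}
\begin{algorithmic}[1]
\Statex Contract $G$ to $H_0$ and reset the clock
\For{$t=0,1,\ldots$, doing everything below concurrently in step $t+1$}
  \ForAll{levels $i\le L$}
    \State every vertex that is not full floods its list $A_i$
    \If{$i<L$}
      \State start a selection on $Q_i(t)$ and advance those already started
      \State advance the forwarding of edges to level $i+1$
    \EndIf
  \EndFor
  \State every vertex with a new parent registers as its child
  \State every vertex $v$ sends $l(v)$ to all its children, including those from the initial contraction
  \State start a halting test and advance those already started
\EndFor
\end{algorithmic}
\end{algorithm}

We analyze Algorithm~\ref{alg:pipe} first without its halting test. The next lemma says that late edges cost no more than their lengths.

\begin{lemma}\label{lem:late}
Let $P$ be a path in $H_i$ of length at most $W$, where $W\ge1$, and let $z$ be its least vertex. Let $t\ge\log_\lambda W+5$ be an integer. If no vertex of $P$ is full at time $t$, then $z\in A_i(x)$ and $x\in A_i(z)$ at time $t$ for every $x$ on $P$.
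\end{lemma}
\begin{proof}
We may assume that $x\ne z$ are the ends of $P$. Up to time $t$, every vertex of $P$ floods and adds everything that reaches it.

Let $\lambda=\phi$. Form a lazy walk from $x$ to $z$ by replacing each edge $e$, from $u$ to $u'$, with a run of $f_{\tau(e)+1}$ copies of $u$ and then a run of as many copies of $u'$. The number of entries is at most $2\phi^2W\le\phi^4W\le f_{t-1}$. Append copies of $z$ to make exactly $f_{t-1}$ entries, and prepend $f_{t-2}$ copies of $x$. A pair of blocks \emph{contains} $e$ if its union includes the two entries where the runs of $e$ meet.

We show by induction on $k\le t-1$ that the conclusion of Lemma~\ref{lem:blocks} holds for every pair of order $k$ that contains only edges with $\tau(e)\le k$. If the pair contains at most one edge, its two minima are equal or are the ends of an edge that has arrived, and we are done. Otherwise, for each edge $e$ that it contains, its $f_{k+1}$ entries include a whole run of $e$ and at least one more entry. So $f_{k+1}>f_{\tau(e)+1}$, which gives $\tau(e)\le k-1$. The induction hypothesis therefore applies to $(Y,X)$ and $(Y,Z)$, and we finish as in Lemma~\ref{lem:blocks}.

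The whole sequence is a pair of order $t-1$, and each of its edges has $\tau(e)\le\log_\phi W$. Hence $z\in A_i(x)$ at time $t-1$. In step $t$ the vertex $x$ sends its own name to $z$.

For $\lambda=2$ use runs of $2^{\tau(e)}$ copies, giving at most $2W\le2^t$ entries. We claim for $k\le t$ that two entries at most $2^k$ apart are in each other's lists at time $k$, provided all edges between them have $\tau(e)\le k$. This is clear if there is at most one such edge. Otherwise all of them have $\tau(e)\le k-1$, as before. By induction a middle entry has both in its list at time $k-1$, and it sends each to the other. Now take $k=t$.
\end{proof}

Fix a component $C$ of $G$ with minimum $a$, and let $C_i=C\cap V_i$. Say that level $i$ has \emph{span} $\Delta\ge1$ if $a\in C_i$ and any two vertices of $C_i$ are joined in $H_i$ by a path of length at most $\Delta$.

\begin{lemma}\label{lem:level}
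Suppose level $i$ has span $\Delta$, and selections have delay $h$.
\begin{enumerate}
\item[(a)] If $i=L$ or $|C_i|\le b_i$, every vertex of $C_i$ knows $a$ by time $\log_\lambda\Delta+6$.
\item[(b)] Otherwise every vertex of $C_i$ has a parent by time $\log_\lambda\Delta+h+15$, and level $i+1$ has span $\lambda^{h+23}\Delta$.
\end{enumerate}
\end{lemma}
\begin{proof}
In case (a) no vertex of $C_i$ is ever full, so Lemma~\ref{lem:late} applies to a shortest path to $a$.

In case (b), some vertex of $C_i$ is full at time $\lceil\log_\lambda\Delta\rceil+5$. If none were, Lemma~\ref{lem:late} would put all of $C_i$ in $A_i(a)$, and $a$ would be full. Let $\sigma(s)$ be the time at which $s$ becomes full, or $\infty$ if it never does. With $d$ the distance in $H_i$, define
\[
\rho(x)=\min_{s\in C_i}\bigl(\lambda^{\sigma(s)}+d(x,s)\bigr).
\]
Then $1\le\rho(x)\le(\lambda^6+1)\Delta\le65\Delta$ and $\rho(y)\le\rho(x)+d(x,y)$.

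\emph{Parents.} We show that $x$ is ready at time $t=\lceil\log_\lambda\rho(x)\rceil+5$. A vertex $s$ attaining $\rho(x)$ is full by then. Let $s'$ be the first vertex on a shortest path from $x$ to $s$ that is full at time $t$. If $s'=x$ we are done. Otherwise let $x'$ precede $s'$, and let $z$ be the least vertex of the subpath from $x$ to $x'$. By Lemma~\ref{lem:late} with $W=\rho(x)$, the lists of $x$ and $x'$ contain $z$. The edge $\{x',s'\}$ has length at most $\rho(x)$, so it has arrived and $s'\in A_i(x')$. Thus $x,z,x',s'$ is a lazy walk in $Q_i(t)$, and $x$ is ready. It follows that
\begin{equation}\label{eq:parent}
x\text{ has a parent by time }\log_\lambda\rho(x)+h+6 .
\end{equation}
As $65<\lambda^9$, this proves the first assertion of (b).

\emph{Span.} We have $C_{i+1}=p_i(C_i)$, and $p_i(a)=a$ because $p_i(a)\le a$. Take a shortest path between distinct $x,y\in C_i$ and cut it into pieces. Put $x_0=x$. While $x_j\ne y$, let $x_{j+1}$ be the first later vertex at distance more than $\rho(x_j)/256$ from $x_j$, or $y$ if there is none. Set $d_j=d(x_j,x_{j+1})$ and $R_j=\rho(x_j)+d_j$. Every piece except possibly the last has $\rho(x_j)<256d_j$, so
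\[
\sum_jR_j\le\Delta+256\Delta+65\Delta=322\Delta .
\]

Fix $j$. Let $x'$ precede $x_{j+1}$, and let $z$ be the least vertex of the subpath from $x_j$ to $x'$. If $x'\ne x_j$, this subpath has length $W$ with $1\le W\le\rho(x_j)/256$. Put $t=\lceil\log_\lambda W\rceil+5$. Every vertex $s$ on the subpath satisfies
\[
\lambda^t\le64W\le\rho(x_j)/4<\rho(x_j)-W\le\lambda^{\sigma(s)},
\]
so none is full at time $t$. By Lemma~\ref{lem:late} the lists of $x_j$ and $x'$ contain $z$ at time $t\le\log_\lambda R_j$. Also the edge $\{x',x_{j+1}\}$ arrives by time $\log_\lambda d_j$.

Hence, whether or not $x'=x_j$, each edge of the lazy walk $x_j,z,x',x_{j+1}$ is available for forwarding at both ends by time $\log_\lambda R_j+1$. Its vertices all have $\rho\le R_j$, so by~\eqref{eq:parent} they have parents by time $\log_\lambda R_j+h+6$. Forwarding takes two more steps. Thus $p_i(x_j)$ and $p_i(x_{j+1})$ are joined in $H_{i+1}$ by at most three edges, each of length at most $\lambda^{h+8}R_j$. Summing over $j$ bounds the distance from $p_i(x)$ to $p_i(y)$ by $966\lambda^{h+8}\Delta\le\lambda^{h+23}\Delta$.
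\end{proof}

\section{\label{sec:ends}Initial contraction and halting}
A descending algorithm cannot spread the name of an arbitrary leader. The next claim replaces each leader with a nearby minimum.

\begin{claim}\label{clm:centers}
Let $Q$ be a graph whose edges are known at both ends, and let $S$ be a set of vertices that have declared themselves \emph{centers}. In $2r$ descending steps, each with at most two messages per edge, every vertex $x$ within distance $r$ of $S$ can learn a vertex $p(x)\le x$ of its component in $Q$, so that $p$ takes at most $|S|$ values.
\end{claim}
\begin{proof}
Each vertex starts with its own name, and for $r$ steps sends the least value it holds to its neighbors. A center $c$ thereby learns the minimum $\mu(c)$ of its ball of radius $r$. Repeat the process, this time with only the centers holding initial values, namely $\mu(c)$. Any value held by a vertex $v$ in this second phase is the minimum of a ball containing $v$, so it is at most $v$. Let $p(x)$ be the final value of $x$.
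\end{proof}

\begin{lemma}\label{lem:init}
Let $K\ge2$. In $O(\log K\log^*n)$ deterministic descending steps, with $O(m)$ messages each, $G$ can be contracted to a graph $H_0$ with at most $n/K$ vertices and $m$ edges, using $O(n)$ parent links. Each component either contracts to its minimum and is left out of $H_0$, or becomes a component of diameter at most $D$ with the same minimum. If $K$ is polylogarithmic in $n$, then $O(\log K)$ randomized steps suffice, with the bounds on vertices and links holding with high probability.
\end{lemma}
\begin{proof}
We describe one round on a graph with $N$ vertices, none isolated. Each vertex $v$ picks a neighbor $q(v)$ and takes a color $\chi(v)\in\{1,2,3\}$. A vertex $u$ is a center if some vertex picked it and $\chi(u)\le\chi(q(u))$. Colors cannot decrease three times in a row, so one of $q(v),q^2(v),q^3(v)$ is a center. Claim~\ref{clm:centers} with $r=3$ gives every vertex a parent, with which it registers. We forward all edges and leave out isolated parents. This does not increase diameters or the number of edges, and a component minimum is its own parent.

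We show that there are at most $19N/20$ centers. For each picked vertex $u$ fix a vertex $s(u)$ that picked it.

In the deterministic case we arrange $\chi(v)\ne\chi(q(v))$ for all $v$. Such a coloring can be found in $O(\log^*n)$ steps by exchanging colors along the picked edges~\cite{cv,gps}. The first color of $v$ is computed from $v$ and $q(v)$, and from then on colors fit in tags. If $c$ is a center, then $s(c),s^2(c),s^3(c)$ cannot all be centers, since that would need four increasing colors. Hence $c$ is one of $q(v),q^2(v),q^3(v)$ for a non-center $v$. So there are at most $3N/4$ centers.

In the randomized case colors are uniform and independent. We may assume that more than $N/2$ vertices are picked. The arcs from $s(u)$ to $u$ have distinct heads and distinct tails, so at least $N/6$ of them are pairwise disjoint. Independently with probability $1/3$, the tail of each has the larger color and so is not a center. By the Chernoff bound there are at least $N/20$ non-centers, except with probability $e^{-\Omega(N)}$. This is $n^{-\omega(1)}$ while $N>n/K$.

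Thus $O(\log K)$ rounds leave at most $n/K$ vertices. They create at most $20n+O(\log K)\,n/K=O(n)$ links.
\end{proof}

The halting test started at time $t$ uses the values $l(v)$ at that time and takes three steps. First each vertex $v$ sends $l(v)$ to its neighbors in $G$. Next it reports to the vertex $l(v)$ whether all of them have the same value. Last, a vertex that receives only positive reports tells the senders to halt. Those senders lie in one component and are closed under adjacency, so they are the whole component and their common value is its minimum. Conversely, a converged component passes the test.

\begin{proposition}\label{prop:main}
Suppose the initial contraction takes $s$ steps and creates $O(n)$ links, and selections have delay $h$. Then Algorithm~\ref{alg:pipe} converges and halts within $\log_\lambda D+O(s+hL+1)$ steps. Apart from selections, the number of messages in each step is
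\[
O\Bigl(m+\sum_{i<L}b_i^2|V_i|+|V_L|^3\Bigr).
\]
The bound on steps does not depend on the number of links or on the sizes of the $V_i$.
\end{proposition}
\begin{proof}
A component left out of $H_0$ gets its minimum through the parent links within $s$ steps. For any other component, level $0$ has span $D$. Let $j\le L$ be the first level at which case (a) of Lemma~\ref{lem:level} holds. Each level $i\le j$ has span $\lambda^{i(h+23)}D$. By time $\log_\lambda D+j(h+23)+6$ all of $C_j$ knows $a$, and every vertex of a lower level has registered with its parent. The minimum descends the links in at most $j+s$ further steps, and the halting test takes three more.

Flooding and notifications use $O(b_i^2|V_i|)$ messages at a level $i<L$, and $O(|V_L|^3)$ at level $L$. Links use $O(n+\sum_i|V_i|)$ and halting tests use $O(m)$. Recall that $n\le2m$. For forwarding, follow an edge through its successive images, stopping at a loop or at an edge that has already arrived. Each such chain starts from an edge of $H_0$ or from a list entry, so there are at most $m+\sum_{i<L}b_i|V_i|$ chains. A chain is at one level at a time and causes at most two messages in a step.
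\end{proof}

It remains to supply selections and parameters. Put $g=\lceil\lg n\rceil$ and $T=g^2$. In both versions below, Proposition~\ref{prop:main} gives $O(\log n)$ steps. So for large $n$ each level starts at most $T$ selections, and a tag can hold a level and a starting time. For bounded $n$ we just use Algorithm~\ref{alg:flood} with the halting test.

\section{\label{sec:rand}Randomized algorithm}
A selection at level $i$ makes each vertex of $Q_i(t)$ a center with probability $g^2/b_i$, using fresh coins. A full vertex with no center among its neighbors then becomes a center too. Now every ready vertex is within distance $4$ of a center, and Claim~\ref{clm:centers} supplies the offers. The delay is a constant, whatever the coins.

\begin{theorem}\label{thm:rand}
In the model of Section~\ref{sec:model} there is a randomized descending algorithm that always finds the connected components and halts in $\log_\phi D+O(\log\log n)$ steps. With high probability it sends $O(m)$ messages in every step. Without the descending restriction the same holds with $\lg D+O(\log\log n)$ steps.
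\end{theorem}
\begin{proof}
Let $b_0=g^9$, $b_{i+1}=\lfloor b_i^{7/6}\rfloor$ and $N_i=n/b_i^3$. Let $L$ be the first index with $N_L\le n^{1/3}$, so $L=O(\log\log n)$. Use the randomized version of Lemma~\ref{lem:init} with $K=b_0^3$. Proposition~\ref{prop:main} gives the number of steps.

Consider a selection at a level $i<L$ whose graph has at most $N_i$ vertices, and condition on the past. A given full vertex has no sampled neighbor with probability at most $e^{-g^2}$. Since $N_i>n^{1/3}$, we have $N_i\ge b_i$. So by the Chernoff bound more than $2g^2N_i/b_i$ vertices are sampled with probability at most $e^{-g^2/3}$. There are at most $LT$ selections. With high probability none of these events occurs and $|V_0|\le N_0$. Then by induction on $i$,
\[
|V_{i+1}|\le T\cdot\frac{2g^2N_i}{b_i}=\frac{2g^4n}{b_i^4}\le\frac{n}{b_i^{7/2}}\le N_{i+1}.
\]
Hence $\sum_{i<L}b_i^2|V_i|\le\sum_i n/b_i=O(n)$ and $|V_L|^3\le n$. At each level a constant number of selections are in progress, and each sends $O(b_iN_i)$ messages in a step. The message bound follows from Proposition~\ref{prop:main}.
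\end{proof}

\section{\label{sec:det}Deterministic algorithm}
We replace sampling with a ruling set. Computing it directly would take $\Theta(\log b)$ steps to shrink a level by a factor $b$, and these delays would add up to $\Theta(\log n)$. Instead, each decision is made at the minimum of a ball, which can collect that ball by descending messages.

\begin{lemma}\label{lem:select}
Suppose $b=b_i\ge\lg n$. There is a deterministic selection with delay $O(\log\log b)$ that, on a graph $Q=Q_i(t)$ with at most $N$ vertices, offers at most $3N/b$ distinct vertices and sends $Nb^{O(\log b)}$ messages in all.
\end{lemma}
\begin{proof}
Call a vertex \emph{heavy} if its degree in $Q$ exceeds $b^2$. Since $Q$ has at most $bN$ edges, at most $2N/b$ vertices are heavy. Apply Claim~\ref{clm:centers} to them with $r=4$. Let $Q'$ be $Q$ without the heavy vertices, and call a vertex \emph{eligible} if it has degree at least $b$ in $Q'$. A ready vertex that has no offer yet has no heavy vertex within distance $4$. It is therefore within distance $3$ of an eligible vertex in $Q'$. All distances below are in $Q'$.

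\emph{A ruling set.} Linial~\cite{linial} properly colors any graph of maximum degree at most $\Delta$, with names at most $n$, using $O(\Delta^2)$ colors, so that the color of a vertex depends only on its ball of radius $O(\log^*n)$. Apply this to the square of $Q'$, with $\Delta=b^4$. The colors have $O(\log b)$ bits. Start with all eligible vertices alive and go through the bit positions. At each position, simultaneously remove every live vertex with bit $1$ that has a live vertex with bit $0$ within distance $2$. Let $S$ be the set of survivors.

Two vertices within distance $2$ differ in some bit, so they cannot both survive. The neighborhoods of the survivors are therefore disjoint, and $|S|\le N/b$. Each bit position increases the distance from any vertex to the live set by at most $2$. Hence we can fix $R=O(\log b)$ with two properties. Every ready vertex without an offer is within distance $R$ of $S$. Also, whether $c\in S$ is determined by the subgraph induced on the ball $B(c)$ of radius $R$ around $c$.

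\emph{Making the offers.} Run Algorithm~\ref{alg:flood} on $Q'$ with separate, uncapped lists, attaching a count to each entry. A vertex has count $0$ in its own list and its neighbors have count $1$. When $v$ sends $w$ to $u$, the tag holds the sum of its counts for $u$ and $w$. The message is omitted if the sum exceeds $2R$, and a receiver keeps the least count for each name. A count is always the number of edges in a walk to the entry, so lists have $b^{O(R)}$ entries.

Consider a path with at most $2R$ edges whose least vertex is an end, padded as in the proof of Theorem~\ref{thm:exact}. In the proof of Lemma~\ref{lem:blocks}, $y$ lies between $x$ and $z$ on the path. So by induction each count used there is at most the corresponding distance along the path, and none of those messages is omitted. Allow one more step for symmetrization. After $O(\log R)$ steps, the ends of every such path are in each other's lists, with counts at most its number of edges.

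Let $\mu(c)=\min B(c)$. The vertex $c$ identifies it as the least entry with count at most $R$. Each $u\in B(c)$ is joined to $\mu(c)$ by a path inside $B(c)$ with at most $2R$ edges, so $u$ and $\mu(c)$ are in each other's lists. Now every vertex sends the names of its smaller neighbors in $Q'$ to all members of its list. This is descending, and it tells $\mu(c)$ every edge inside $B(c)$. Each $c$ then asks $\mu(c)$ to decide whether $c\in S$. If so, $\mu(c)$ offers its own name to every member $x\ge\mu(c)$ of its list, which includes all of $B(c)$. This serves the remaining ready vertices with at most $|S|$ names. The delay is $O(\log R)$, and the number of messages is $Nb^{O(R)}$.
\end{proof}

\begin{theorem}\label{thm:det}
In the model of Section~\ref{sec:model} there is a deterministic descending algorithm that finds the connected components and halts in $\log_\phi D+O(\sqrt{\log n}\log\log n)$ steps, sending $O(m)$ messages in every step. Without the descending restriction the same holds with $\lg D+O(\sqrt{\log n}\log\log n)$ steps.
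\end{theorem}
\begin{proof}
By Lemma~\ref{lem:select} there is a constant $\gamma\ge2$ such that, if $b_i=2^{\beta}\ge\lg n$, the selections in progress at level $i$ together send at most $|V_i|2^{\gamma\beta^2}$ messages in a step. Set $\kappa_0=8\gamma\lceil\lg(3T)\rceil^2$ and
\[
\beta_i=\Bigl\lfloor\sqrt{\kappa_i/(2\gamma)}\Bigr\rfloor,\qquad
\kappa_{i+1}=\kappa_i+\beta_i/2,\qquad b_i=2^{\beta_i},\qquad N_i=n2^{-\kappa_i}.
\]
Let $L$ be the first index with $N_L\le n^{1/3}$. Each level raises $\sqrt{\kappa_i}$ by $\Omega(1)$, so $L=O(\sqrt{\log n})$. All delays are $O(\log\log n)$. Lemma~\ref{lem:init} with $K=2^{\kappa_0}$ takes $O((\log\log n)^2\log^*n)$ steps. Proposition~\ref{prop:main} now gives the number of steps.

We have $|V_0|\le N_0$ and $2^{\beta_i/2}\ge3T$, so by induction $|V_{i+1}|\le3TN_i/b_i\le N_{i+1}$. Both $b_i^2|V_i|$ and the cost of the selections at level $i$ are at most $N_i2^{\gamma\beta_i^2}\le n2^{-\kappa_i/2}$. These bounds sum to $O(n)$, and $|V_L|^3\le n$. The message bound follows from Proposition~\ref{prop:main}.
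\end{proof}

We do not know whether the additive terms in Theorems~\ref{thm:rand} and~\ref{thm:det} are necessary, or what the exact rate of strict algorithms is.

\begin{thebibliography}{99}\small
\bibitem{assww} A.~Andoni, Z.~Song, C.~Stein, Z.~Wang, and P.~Zhong. Parallel graph connectivity in log diameter rounds. FOCS 2018. arXiv:1805.03055.
\bibitem{asz} A.~Andoni, C.~Stein, and P.~Zhong. Parallel approximate undirected shortest paths via low hop emulators. STOC 2020. arXiv:1911.01956.
\bibitem{aglp} B.~Awerbuch, A.~V. Goldberg, M.~Luby, and S.~A. Plotkin. Network decomposition and locality in distributed computation. FOCS 1989.
\bibitem{bdelm} S.~Behnezhad, L.~Dhulipala, H.~Esfandiari, J.~{\L}\c{a}cki, and V.~Mirrokni. Near-optimal massively parallel graph connectivity. FOCS 2019. arXiv:1910.05385.
\bibitem{burkhardt} P.~Burkhardt. Graph connectivity in log steps using label propagation. arXiv:1808.06705, 2018, revised 2021.
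\bibitem{cv} R.~Cole and U.~Vishkin. Deterministic coin tossing with applications to optimal parallel list ranking. \emph{Information and Control} 70, 1986.
\bibitem{cc} S.~Coy and A.~Czumaj. Deterministic massively parallel connectivity. STOC 2022. arXiv:2108.04102.
\bibitem{em} S.~Even and B.~Monien. On the number of rounds necessary to disseminate information. SPAA 1989.
\bibitem{gm} E.~N. Gilbert and E.~F. Moore. Variable-length binary encodings. \emph{Bell System Technical Journal} 38, 1959.
\bibitem{gps} A.~V. Goldberg, S.~A. Plotkin, and G.~E. Shannon. Parallel symmetry-breaking in sparse graphs. \emph{SIAM J. Discrete Math.} 1, 1988.
\bibitem{hm} B.~Haeupler and D.~Malkhi. Distributed resource discovery in sub-logarithmic time. PODC 2015.
\bibitem{hll} M.~Harchol-Balter, T.~Leighton, and D.~Lewin. Resource discovery in distributed networks. PODC 1999.
\bibitem{kiefer} J.~Kiefer. Sequential minimax search for a maximum. \emph{Proc. Amer. Math. Soc.} 4, 1953.
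\bibitem{kpv} S.~Kutten, D.~Peleg, and U.~Vishkin. Deterministic resource discovery in distributed networks. \emph{Theory of Computing Systems} 36, 2003.
\bibitem{lw} C.~Lenzen and R.~Wattenhofer. Brief announcement: Exponential speed-up of local algorithms using non-local communication. PODC 2010.
\bibitem{linial} N.~Linial. Locality in distributed graph algorithms. \emph{SIAM J. Comput.} 21, 1992.
\bibitem{lt} S.~C. Liu and R.~E. Tarjan. Simple concurrent connected components algorithms. arXiv:1812.06177, 2018, revised 2020.
\bibitem{ltz} S.~C. Liu, R.~E. Tarjan, and P.~Zhong. Connected components on a PRAM in log diameter time. SPAA 2020. arXiv:2003.00614.
\end{thebibliography}

\appendix
\section{\label{app:seq}Sequentially labeled path}
The arguments in both appendices concern only who knows whom. They hold for every outcome of any random choices, and also when the path is one component of a larger graph.

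\begin{proof}[Proof of Proposition~\ref{prop:seq}]
If $u$ learns $w$ from $v$, where possibly $w=v$, then $v$ knew both $u$ and $w$. So the greatest distance between a vertex and one that it knows at most doubles in each step. This is the argument of~\cite{lt}, and it gives the first statement.

For a descending algorithm we show that if $v$ knows $w$ at time $k$, then
\[
-f_{k-1}\le v-w\le f_k .
\]
This is true at time $0$. Suppose $u$ learns $w$ from $v$ in step $k+1$. By induction $-f_{k-1}\le v-u\le f_k$. Since $w\le v$, we also have $0\le v-w\le f_k$. Subtracting gives $-f_k\le u-w\le f_{k+1}$. Pairs known earlier satisfy these bounds too. At convergence $D+1$ knows $1$, so $D\le f_k$.
\end{proof}

\section{\label{app:fold}Recursively folded path}
\begin{proof}[Proof of Proposition~\ref{prop:strict}]
We build paths $P_j$ with $70^j$ edges whose ends are their two least vertices. Let $P_0$ be an edge. For $P_{j+1}$, place \emph{joints} at the positions $-35,\ldots,35$, and connect each two consecutive joints by a copy of $P_j$ having them as its ends. An interior vertex of a copy is given the position of the end nearer to $0$. The \emph{depth} $\delta(v)$ is the absolute value of the position of $v$.

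Assign names $1,2,\ldots$ in order of decreasing depth, with joints first among vertices of equal depth, and so that each copy is ordered like $P_j$. This is possible because the ends of a copy precede its interior. Then $w\le v$ implies $\delta(w)\ge\delta(v)$. The ends of $P_{j+1}$ are its only vertices of depth $35$, so they are the two least.

We show that neither end of $P_j$ knows the other before time $9j$. It suffices to consider the process that sends every strict message in every step, which depends only on the order of the names. There is nothing to prove for $j=0$. Assume the statement for $j$ and run the process on $P_{j+1}$.

Up to time $9j$ the copies evolve as if they were separate. Indeed, suppose this is so at a time $t<9j$. Then a joint knows no smaller vertex, so it can send only its own name. An interior vertex knows only vertices of its own copy. Hence step $t+1$ also acts on each copy separately. In particular, at time $9j$ a vertex knows only vertices whose positions differ from its own by at most $1$.

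Call two vertices \emph{opposite} if the product of their positions is at most $0$. If $u,w$ are opposite, then every vertex is opposite to one of them. We claim that if $v$ knows $w$ at time $9j+k$, then
\begin{enumerate}
\item[(i)] $-f_{k-1}\le\delta(w)-\delta(v)\le f_k$, and
\item[(ii)] if $v,w$ are opposite, then $\delta(v)\le f_{k-1}$ and $\delta(w)\le f_k$.
\end{enumerate}
Both hold for $k=0$. Part (i) follows by the induction of Appendix~\ref{app:seq}, with $-\delta$ in place of the names. For (ii), suppose $u$ learns $w$ from $v$ in step $9j+k+1$, and $u,w$ are opposite.

If $v,u$ are opposite, then $\delta(u)\le f_k$ and $\delta(v)\le f_{k-1}$. By (i), $\delta(w)\le\delta(v)+f_k\le f_{k+1}$.

Otherwise $w\ne v$, and $v,w$ are opposite, so $\delta(w)\le f_k$. Strictness gives $w\le u$, and hence $\delta(u)\le\delta(w)\le f_k$.

This proves (ii). The ends of $P_{j+1}$ are opposite and have depth $35>34=f_7$. So neither knows the other at time $9j+8$, which completes the induction on $j$.

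One end of $P_j$ is its minimum, so convergence takes at least $9j$ steps. Finally, $9j=(9/\log_\phi70)\log_\phi D$ and $9/\log_\phi70>1.019$.
\end{proof}

\end{document}
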